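\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newcommand{\Xs}{X^\star}
\newcommand{\Xh}{\widehat X}
\newcommand{\RR}{\mathcal R}
\newcommand{\EE}{\mathcal E}
\newcommand{\CC}{\mathcal C}
\newcommand{\NN}{\mathcal N}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\TT}{\mathcal T}
\newcommand{\SSS}{\mathcal S}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Exact Parameter Recovery by Missing Data MUSIC\\ Below the Matrix Completion Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Missing Data MUSIC (MD-MUSIC) algorithm of Li, Mansour and Wakin reads the frequencies and damping factors of a multichannel signal from the dual solution of a nuclear norm minimization (NNM) problem. Its known sample bounds require NNM to complete the data matrix, and so they grow with the coherence of that matrix. We prove that the unmodified algorithm finds the parameters exactly at sample sizes where NNM fails to complete the matrix. Consider an $M\times M$ data matrix of bounded rank whose Vandermonde factor is incoherent. If a bounded number of channels have arbitrary coefficients and the others are incoherent, then $O(M^{4/3}\log^2M)$ random samples suffice. The exponent $4/3$ is sharp, while data recovery can fail at every fixed sampling rate below one. If the normalized leverage scores of the mode shapes only have a bounded moment of order $1+\epsilon$, then $O(M^{3/2}\sqrt{\log M})$ samples suffice. For one damped sinusoid present in all channels, $O(M\log M)$ samples suffice for every damping factor and every mode shape.

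\medskip\noindent\textbf{Keywords:} spectral estimation, MUSIC, nuclear norm minimization, dual polynomial, coherence.
\end{abstract}

\section{Introduction}

This paper is about recovering the frequencies and damping factors shared by $N$ channels of a signal when each channel is observed at a random subset of $M$ time instants. In modal analysis, for example, the channels are sensors on a vibrating structure. A few sensors may respond far more strongly than the others, and a mode may die out early. Both effects make the $M\times N$ data matrix coherent.

Li, Mansour and Wakin~\cite{LMW} interpreted the MUSIC algorithm~\cite{Schmidt} through the dual of nuclear norm minimization (NNM) and obtained an extension to missing data, called MD-MUSIC. For $K$ sinusoids, their guarantee asks for order $\mu_1K\max\{M,N\}\log^4(MN)$ samples, where $\mu_1$ bounds the coherence. It is proved by showing that NNM completes the matrix. The optimal rate for matrix completion is now known~\cite{Hariri,Yan}, and it is linear in the coherence. This route therefore gives nothing once a single channel dominates a mode.

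The experiments in~\cite{LMW} show that the parameters are sometimes correct when the completed matrix is wrong. Theorem~4.2 of that paper gives a sufficient condition: the column space of the NNM solution should contain the true column space. It does not say when this occurs.

We prove that it occurs with high probability, polynomially far below the completion threshold. Our main theorem exempts a set of channels from every assumption, and the algorithm is not told which channels these are. The table lists the consequences for $M=N$. In its first two rows, $K$ and the coherence of the Vandermonde factor are bounded.

\begin{center}\small
\begin{tabular}{|l|c|c|}\hline
Signal class & Data recovery by NNM can need & MD-MUSIC needs\\\hline
Boundedly many arbitrary channels & $(1-o(1))M^2$ & $O(M^{4/3}\log^2M)$\\
Bounded $(1+\epsilon)$-moment of leverage & order $M^{2-\epsilon/(1+\epsilon)}$ & $O(M^{3/2}\sqrt{\log M})$\\
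$K=1$, any damping, any nonzero gains & order $M^2$ & $O(M\log M)$\\\hline
\end{tabular}
\end{center}

We also show that the exponent $4/3$ cannot be lowered. It arises as follows. The dual column of a dominant channel has norm one, so every other dual column must be orthogonal to it. A sample taken at one of that channel's time instants is then usable only if its own column contains a second such instant. Each of these instants has about $MNp^3$ usable samples at sampling rate $p$, which puts the threshold at $p\approx M^{-2/3}$.

Section~\ref{model} fixes the model, and Section~\ref{prior} reviews MD-MUSIC and related guarantees. The results are stated in Section~\ref{main} and proved in Section~\ref{proofs}. Section~\ref{conc} lists what remains open.

\section{Signal Model}\label{model}

We use the noiseless multiple measurement vector model of~\cite{LMW}. For $z=re^{2\pi\mathrm if}$ with $0<r\le1$, let $a(z)$ be the unit vector in the direction of $[1,z,\dots,z^{M-1}]^\top$. We exclude $r=0$, where the frequency is undefined. The data matrix is
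\[
\Xs=\sum_{k=1}^K\widetilde c_k\,a(z_k)\phi_k^\top\in\mathbb C^{M\times N},\qquad K<M.
\]
The poles $z_k$ are distinct, the coefficients $\widetilde c_k$ are nonzero, and the mode shape matrix $\Phi=[\phi_1,\dots,\phi_K]$ has rank $K$. The \emph{leverage score} $\omega_j$ of channel $j$ is the $j$-th diagonal entry of the orthogonal projector onto the range of $\Phi$.

A \emph{Bernoulli set of rate $\pi$} contains each element independently with probability $\pi$. The observed positions form a Bernoulli set $\Omega$ of rate $p$, and $\Omega_j$ denotes the set of rows observed in column $j$.\footnote{In~\cite{LMW}, $\Omega$ is uniform with fixed size $m$. For $p=m/(MN)$, the event $|\Omega|=m$ has probability at least $1/(MN+1)$. A failure probability of $(M+N)^{-10}$ here is thus at most $(M+N)^{-8}$ in that model.}

Throughout, $n=M+N$ and $L=\log n$. The letters $C,c$ denote positive absolute constants that may change from line to line. We write $\RR(\cdot)$ for the range, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_{2,\infty}$ for the largest row norm. On a matrix with $K$ columns, a subscript set keeps those rows and sets the others to zero. On a data or dual matrix, it selects columns.

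\section{Prior Work}\label{prior}

\subsection{Missing Data MUSIC}

MD-MUSIC solves the pair of programs
\begin{align}
&\min_X\ \|X\|_*&&\text{s.t. } X=\Xs\text{ on }\Omega,\label{P}\\
&\max_Q\ \re\langle Q,\Xs\rangle&&\text{s.t. }\|Q\|\le1,\ Q\text{ supported on }\Omega,\label{D}
\end{align}
which have the same optimal value. It forms the dual polynomial $\QQ(z)=Q^Ha(z)$ and returns the points at which $\|\QQ(z)\|=1$. These are the points for which $a(z)$ lies in
\[
\EE(Q)=\{y:\|Q^Hy\|=\|y\|\}=\ker(I-QQ^H).
\]
Let $\Xh=\widehat U\widehat S\widehat V^H$ be the compact singular value decomposition of a solution of~\eqref{P}, and let $Q$ solve~\eqref{D}. Equality of the optimal values gives
\begin{equation}\label{slack}
Q^H\widehat U=\widehat V,\qquad \RR(\Xh)\subseteq\EE(Q),\qquad \Xh=\widehat U\widehat S\widehat U^HQ.
\end{equation}
Corollary~4.1 of~\cite{LMW} shows that $\Xh=\Xs$ at the sample size quoted above. It excludes false peaks under the further assumption $\|Q-\widehat U\widehat V^H\|<1$.

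\subsection{Matrix completion}

The analysis of~\eqref{P} began with Cand\`es and Recht~\cite{CR} and Cand\`es and Tao~\cite{CT}. Using the golfing scheme of Gross~\cite{Gross}, Chen~\cite{Chen} showed that $O(\mu Kn\log^2n)$ samples suffice at coherence $\mu$. After an improvement by Ding and Chen~\cite{DC}, the optimal order $\mu Kn\log n$ was reached for real matrices by Hariri~\cite{Hariri} and by Yan et al.~\cite{Yan}. All of these results conclude that $\Xh=\Xs$, which is false in the regime that interests us.

\subsection{Other estimators}

Coherent columns can be handled by changing the method. One can sample according to leverage~\cite{CBSW}, add a column-sparse term to the objective~\cite{XCS,CXCS}, or use the iterative partial completion algorithm of Kelner et al.~\cite{KLLST}. Atomic norm and Hankel methods~\cite{TBSR,CC} build the sinusoidal structure into the program. Such methods can need fewer samples than MD-MUSIC on the signals considered here. Our upper and lower bounds concern the programs~\eqref{P} and~\eqref{D} themselves.

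We borrow two ideas. The first is golfing~\cite{Gross,Chen}. The second, due to Xu, Caramanis and Sanghavi~\cite{XCS}, is to certify the solution of an auxiliary problem when the true matrix is not optimal.

\section{Main Results}\label{main}

The dual solution need not be unique. Call a solution $Q$ of~\eqref{D} \emph{strict} if $\EE(Q)\subseteq\EE(Q')$ for every solution $Q'$. The solutions with $\|Q-\widehat U\widehat V^H\|<1$ used in~\cite{LMW} are strict by~\eqref{slack}, because they satisfy $\EE(Q)=\RR(\Xh)$.

Strict solutions always exist. Indeed, let $Q$ lie in the relative interior of the solution set. For each solution $Q'$ we can write $Q=tQ'+(1-t)Q''$ with $0<t<1$ and $Q''$ a solution. Then $\|Q^Hy\|=\|y\|$ forces $\|Q'^Hy\|=\|y\|$.

We say that \emph{MD-MUSIC succeeds} if every dual solution has $\|\QQ(z_k)\|=1$ for all $k$, and every strict dual solution has $\|\QQ(z)\|<1$ at all other $z$.

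\subsection{Recovery with exceptional channels}

Fix a set $B$ of $s$ exceptional channels. Let $G$ be its complement, and suppose that $\Xs_G$ has rank $K$. Let $U$ and $V$ be orthonormal bases of $\RR(\Xs)$ and $\RR((\Xs_G)^H)$, with rows $u_i$ and $v_l$. Choose $\ell$ so that
\begin{equation}\label{bulk}
\max_i\|u_i\|^2\le\ell,\qquad \sum_{l\in G_0}v_l^Hv_l\succeq\tfrac12I,\qquad\text{where } G_0=\{l\in G:\|v_l\|^2\le\ell\}.
\end{equation}
Thus $\ell$ bounds the leverage of all time instants, but only that of the bulk of the channels in $G$.

Join two channels $j,j'\in B$ when $\Omega_j\cap\Omega_{j'}\ne\emptyset$, and call the connected components \emph{clusters}. Let $\varepsilon_h$ be the probability that some cluster has more than $h$ channels. Then $\varepsilon_s=0$ and $\varepsilon_1\le s^2Mp^2$.

\begin{Theorem}\label{thm}
There is an absolute constant $C_0$ with the following property. Assume~\eqref{bulk} and
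\begin{equation}\label{base}
p\ge C_0L^2\max\Big\{\ell,\ \max_{l\in G}\|v_l\|^2\Big\}.
\end{equation}
Assume also one of the following conditions.
\begin{itemize}
\item[(I)] $s=0$, or $p\min\{p,1-p\}^s\ge C_0\ell L^2$. In this case put $h=s$.
\item[(II)] $s\ge1$, and for some integer $h\ge1$,
\[
\theta^h\ge C_0M\ell L^6\Big(\frac\ell p+sp\Big),\qquad\text{where }\theta=1-e^{-p^2/(16\ell)}.
\]
\end{itemize}
Then, with probability at least $1-n^{-10}-\varepsilon_h$:
\begin{itemize}
\item[(a)] MD-MUSIC succeeds;
\item[(b)] every solution of~\eqref{P} satisfies $\Xh_G=\Xs_G$, and hence $\RR(\Xh)\supseteq\RR(\Xs)$;
\item[(c)] if $\max_j\omega_j>2p$, then $\Xs$ is not a solution of~\eqref{P}.
\end{itemize}
\end{Theorem}

The hypotheses do not involve the coefficients of the channels in $B$. Part (b) establishes the range condition that is assumed in~\cite[Theorem~4.2]{LMW}.

For $B=\emptyset$, Lemma~5.1 of~\cite{LMW} bounds all leverage scores by $\ell=\mu_1K/\min\{M,N\}$. Theorem~\ref{thm} then gives the guarantee of that paper with $\log^2$ in place of $\log^4$. This special case is essentially~\cite{Chen}, and~\cite{Hariri,Yan} save one more logarithm. The new content is the case $s\ge1$, which has the following consequences.

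\begin{Corollary}\label{cor}
Let $M=N$. Fix $\nu\ge1$ and suppose that $\max_i\|u_i\|^2\le\nu/M$.
\begin{itemize}
\item[(i)] Fix $s\ge1$ and $p_0<1$. Suppose that deleting some $s$ channels leaves a matrix of rank $K$ with $\max_l\|v_l\|^2\le\nu/M$. Then MD-MUSIC succeeds with probability $1-o(1)$ as $M\to\infty$, uniformly for
\[
C\nu M^{-2/3}\log^2M\le p\le p_0.
\]
\item[(ii)] Fix $\epsilon,\kappa>0$, and suppose that $\frac1N\sum_j(N\omega_j)^{1+\epsilon}\le\kappa$. There are $C'$ and $M_0$, depending only on $\nu,\epsilon,\kappa$, such that MD-MUSIC succeeds with probability at least $1-n^{-10}$ whenever $M\ge M_0$ and $p\ge C'\sqrt{(\log M)/M}$.
\end{itemize}
\end{Corollary}

Part (ii) replaces the maximum over channels in the definition of coherence by an average. When $\sigma_{\min}(\Phi)$ is bounded below, it applies if the rows of $\sqrt N\Phi$ have a bounded empirical moment of any order above two. It permits a leverage score of size $M^{-\epsilon/(1+\epsilon)}$. In that case Theorem~\ref{thm}(c) rules out data recovery until the number of samples is of order $M^{2-\epsilon/(1+\epsilon)}$.

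\subsection{Sharpness of the exponent}

Let $M=N\ge18$ be even. Let $\mathbf 1$ be the all-ones vector and let $w_i=(-1)^i$, so that these vectors correspond to the poles $1$ and $-1$. Let the first column of $\Xs$ be $M^5\mathbf 1$, the other odd columns $\mathbf 1$, and the even columns $w$. Corollary~\ref{cor}(i) applies to this signal with $s=1$ and $\nu=3$.

\begin{Theorem}\label{lower}
For this signal the following statements hold.
\begin{itemize}
\item[(a)] If $p=o(M^{-2/3})$, then with probability $1-o(1)$ every dual solution has $\|\QQ(-1)\|<1$.
\item[(b)] For every $p$, the probability that $\Xs$ solves~\eqref{P} is at most $2p^{M/2}$.
\end{itemize}
\end{Theorem}

Parameter recovery for this signal therefore begins at $M^{4/3}$ samples, up to a factor $\log^2M$. Data recovery by NNM needs $(1-o(1))M^2$ samples.

\subsection{One damped sinusoid}

The obstruction in Theorem~\ref{lower} needs two poles. With one pole, no coherence assumption is needed in time or across channels.

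\begin{Theorem}\label{one}
Let $K=1$, and let $S$ be the support of $\phi_1$. MD-MUSIC succeeds for every $\Omega$ such that
\begin{itemize}
\item[(a)] each row is observed in some channel of $S$, and
\item[(b)] for each $j\in S$, the differences of the elements of $\Omega_j$ have greatest common divisor $1$.
\end{itemize}
These conditions hold with probability at least $1-n^{-10}$ if $p\ge CL/\min\{M,|S|\}$.
\end{Theorem}

One sampling pattern thus serves all poles and all mode shapes with support $S$. By contrast, at $r=1/2$ the first row has leverage at least $3/4$, and the coherence bounds of Section~\ref{prior} are vacuous. Condition (a) is also necessary. If a row violates it, setting that row of a dual solution to zero gives a dual solution with no peak at $z_1$.

\section{Proofs}\label{proofs}

\subsection{Sampling lemmas}

``With high probability'' means with probability at least $1-n^{-30}$. Constants $C$ never depend on $C_0$, which is chosen last. Since $\ell\ge K/M$, condition~\eqref{base} allows us to assume that $n$ is large.

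We use the matrix Bernstein inequality~\cite[Theorem~1.6]{Tropp} in the following form. Let $H_k$ be fixed matrices with at most $n$ rows and columns, and let $\chi_k$ be independent Bernoulli variables of mean $\pi$. Suppose that $\|H_k\|\le b$ and that $\|\sum H_kH_k^H\|$ and $\|\sum H_k^HH_k\|$ are at most $\sigma^2$. Then, with high probability,
\begin{equation}\label{bern}
\Big\|\sum_k(\chi_k/\pi-1)H_k\Big\|^2\le C\Big(\frac{L\sigma^2}{\pi}+\frac{L^2b^2}{\pi^2}\Big).
\end{equation}
In particular, if $\|A\|\le1$ and $S$ is a Bernoulli set of rows of rate $\pi$, then with high probability
\begin{equation}\label{cher}
\|A_S^HA_S-\pi A^HA\|\le\pi/8+CL\|A\|_{2,\infty}^2.
\end{equation}

We may couple $\Omega$ so that it contains independent Bernoulli sets whose rates sum to at most $p$. The next lemma reuses $t_0=\lceil10L\rceil$ such sets cyclically, so that golfing leaves no residual.

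\begin{Lemma}\label{golf}
Let $\mathcal V$ be a normed space of dimension at most $n^2$. Let $(\TT_t,\SSS_t)$, $1\le t\le t_0$, be independent pairs of random linear maps, where $\TT_t$ maps $\mathcal V$ to itself and $\SSS_t$ maps $\mathcal V$ to a normed space. Suppose that for each fixed $x$ and $t$, with probability at least $1-n^{-20}$,
\[
\|\TT_tx\|\le\tfrac12\|x\|,\qquad\|\SSS_tx\|\le\beta\|x\|.
\]
Extend the pairs periodically in $t$, fix $x_0$, and put $x_t=\TT_tx_{t-1}$. Then, with probability at least $1-n^{-16}$, we have $\sum_t\|x_t\|<\infty$ and $\sum_{t\ge1}\|\SSS_tx_{t-1}\|\le4\beta\|x_0\|$.
\end{Lemma}

\begin{proof}
Start from a fixed vector $x$. By independence, with probability at least $1-t_0n^{-20}$, one period multiplies its norm by at most $2^{-t_0}\le n^{-6}$ and contributes at most $2\beta\|x\|$ to the second sum.

Apply this to $x_0$ and to each vector of an Auerbach basis, that is, a basis of unit vectors whose coordinate functionals have norm one. By linearity, one period then multiplies the norm of \emph{every} $x$ by at most $n^{-4}$ and contributes at most $2\beta n^2\|x\|$. The periods after the first therefore contribute at most $4\beta n^{-4}\|x_0\|$ in total.
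\end{proof}

The following lemma is the argument of~\cite{Gross,Chen} applied to a general target. Let $\|Z\|_\lambda$ be the largest of the row norms of $Z$, its column norms, and the numbers $|Z_{il}|/\sqrt\lambda$.

\begin{Lemma}\label{interp}
Let $U'$ and $V$ have orthonormal columns and squared row norms at most $\lambda$, and let $p\ge C\lambda L^2$. Fix $Z$ and sample its positions at rate $p$. With probability at least $1-n^{-16}$, there is a matrix $W$ such that $Z+W$ is supported on the sample and
\[
U'^HW=0,\qquad WV=0,\qquad\|W\|\le CLp^{-1/2}\|Z\|_\lambda.
\]
\end{Lemma}

\begin{proof}
Take $t_0$ independent subsamples of rate $\pi=p/t_0$, with indicators $\chi^t_{il}$. Define
\[
E_t(Z)=\sum_{i,l}(\chi^t_{il}/\pi-1)Z_{il}e_ie_l^\top,\qquad
\SSS_tZ=(I-U'U'^H)E_t(Z)(I-VV^H),\qquad\TT_tZ=\SSS_tZ-E_t(Z).
\]
Let $\|Z\|_\lambda=1$, and write $E=E_t(Z)$ and $\beta=CLp^{-1/2}$. By~\eqref{bern}, with probability at least $1-n^{-20}$, we have $\|E\|\le\beta$, and all rows of $EV$ and all columns of $U'^HE$ have norm at most $\sqrt\lambda\beta$. Now
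\[
-\TT_tZ=U'U'^HE+EVV^H-U'U'^HEVV^H.
\]
Each of the three terms has row and column norms at most $\sqrt\lambda\beta$ and entries at most $\lambda\beta$. Hence $\|\TT_tZ\|_\lambda\le3\sqrt\lambda\beta\le1/2$.

Apply Lemma~\ref{golf} with $Z_0=Z$, and put $W=\sum_t\SSS_tZ_{t-1}$. Then $Z+W=\sum_t(Z_{t-1}+E_t(Z_{t-1}))$, which is supported on the sample.
\end{proof}

\subsection{Proof for Theorem~\ref{thm}}

Let $R=\bigcup_{j\in B}\Omega_j$, and let $R_0$ be the set of remaining rows. The set $R_0$ is Bernoulli of rate $\pi_0=(1-p)^s$. Under (II) we have $sp\le1/4$, so $\pi_0\ge3/4$. Under either condition, $\pi_0\ge\frac34C_0\ell L^2$. By~\eqref{cher} and~\eqref{base}, each of the following events has high probability:
\begin{equation}\label{basic}
\operatorname{rank}U_{R_0}=K,\qquad\operatorname{rank}V_{\{l\in G:(i,l)\in\Omega\}}=K\ \text{ for each }i,\qquad\|U_{\Omega_j}\|^2\le2p\ \text{ for each }j.
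\end{equation}

If $\Xs$ solves~\eqref{P}, then~\eqref{slack} gives $\omega_j=\|U^Hq_j\|^2$ for the columns $q_j$ of a dual solution. Therefore
\begin{equation}\label{nec}
\omega_j\le\|U_{\Omega_j}\|^2\quad\text{for all }j.
\end{equation}
This proves (c). For (a) and (b), we optimize the exceptional dual columns first and then fit the others around them.

\subsubsection{Reduction to a certificate}

For a matrix $Q_B$ supported on $\Omega$ with $\|Q_B\|\le1$, define
\[
\Sigma=I-Q_BQ_B^H,\qquad\Psi(Q_B)=\|\Sigma^{1/2}\Xs_G\|_*+\re\langle Q_B,\Xs_B\rangle.
\]
The first term equals $\operatorname{tr}\big[((\Xs_G)^H\Sigma\Xs_G)^{1/2}\big]$, and all columns of $\Xs$ lie in $\RR(U)$. Thus \emph{$\Psi$ depends on $Q_B$ only through $U^HQ_B$}.

From now on $Q_B$ is a maximizer of $\Psi$, chosen as a function of $(\Omega_j)_{j\in B}$. It is independent of the samples in $G$. The matrix $\Sigma$ is positive semidefinite and acts as the identity on the coordinates in $R_0$. Hence
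\begin{equation}\label{gram}
U^H\Sigma U\succeq U_{R_0}^HU_{R_0}\succ0.
\end{equation}
The polar factor of $\Sigma^{1/2}\Xs_G$ can therefore be written as $\widetilde UV^H$, where $\widetilde U=\Sigma^{1/2}U\Gamma$ has orthonormal columns and $\Gamma$ is $K\times K$. Put $F=\Sigma U\Gamma$, so that $\|F\|\le1$.

\begin{Lemma}\label{cert}
Assume~\eqref{basic}. Suppose that there is a matrix $W$ such that
\begin{equation}\label{goal}
FV^H+W\text{ is supported on }\Omega,\quad U^HW=0,\quad WV=0,\quad W=\Sigma^{1/2}W'\text{ with }\|W'\|<1.
\end{equation}
Then (b) holds, and every dual solution has a peak at each $z_k$. Moreover, there is a dual solution $Q$ such that each vector of $\EE(Q)$ agrees on $R_0$ with a vector of $\RR(U)$.
\end{Lemma}

\begin{proof}
A feasible $Q'$ satisfies $Q'_GQ_G'^H\preceq\Sigma'$, where $\Sigma'=I-Q'_BQ_B'^H$. So $Q'_G=\Sigma'^{1/2}J'$ with $\|J'\|\le1$, and the objective value of $Q'$ is at most $\Psi(Q'_B)\le\Psi(Q_B)$.

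Replace $W'$ by its projection onto $\RR(\Sigma)$. Then $W'V=0$ and $\widetilde U^HW'=0$. The matrix $J=\widetilde UV^H+W'$ thus has norm one, and $\EE(J)=\RR(\widetilde U)$. Complete $Q_B$ to a matrix $Q$ by setting $Q_G=\Sigma^{1/2}J=FV^H+W$. We have
\[
I-QQ^H=\Sigma^{1/2}(I-JJ^H)\Sigma^{1/2}\succeq0.
\]
So $Q$ is feasible. Its objective value is $\Psi(Q_B)$, so it is optimal. The same identity gives $\EE(Q)=\RR(U)+\ker\Sigma$, and the vectors in $\ker\Sigma$ vanish on $R_0$.

Every $y\in\EE(Q)$ satisfies $y^HW=0$. By~\eqref{slack}, a primal solution therefore has $\Xh_G=\widehat U\widehat S\widehat U^HFV^H$. Each row of $\Xh_G-\Xs_G$ lies in the row space of $V^H$ and vanishes at the observed positions. It is zero by~\eqref{basic}. This proves (b), and~\eqref{slack} then gives $\RR(U)\subseteq\EE(Q')$ for all dual solutions $Q'$.
\end{proof}

The next lemma excludes false peaks for this $Q$, and hence for every strict dual solution.

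\begin{Lemma}\label{false}
With probability at least $1-n^{-20}$, there is no $z\notin\{0,z_1,\dots,z_K\}$ for which $a(z)$ agrees on $R_0$ with a vector of $\RR(U)$.
\end{Lemma}

\begin{proof}
Let $S_1,S_2\subseteq R_0$ be independent Bernoulli sets of rate $\pi_0/2$. Since $M\pi_0\ge\frac34C_0KL^2$, with high probability $|S_1|>K$. By~\eqref{cher}, $U_{S_1}$ has rank $K$ with high probability. Condition on such an $S_1$, and choose $y\ne0$ supported on $S_1$ with $y^HU=0$.

Any $z$ as in the statement is a root of the nonzero polynomial $\sum_i\bar y_iz^i$, so there are at most $M$ candidates. For each candidate, at most one $x\in\RR(U)$ agrees with $a(z)$ on $S_1$. The vector $a(z)-x$ is a nontrivial combination of $K+1$ geometric sequences with distinct nonzero ratios. By the Vandermonde determinant, it has no $K+1$ consecutive zeros. Thus $S_2$ misses its support with probability at most $\exp(-\frac{\pi_0}{2}\lfloor M/(K+1)\rfloor)\le n^{-30}$. A union bound finishes the proof.
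\end{proof}

It remains to construct a matrix $W$ satisfying~\eqref{goal}. Put $\lambda=2p/(C_0L^2)$.

\subsubsection{The certificate under condition (I)}

Let $\pi=\min\{p,1-p\}^s$, with $\pi=1$ if $s=0$. Partition the rows according to which channels of $B$ observe them. There are $2^s\le1/\pi\le M$ classes, each a Bernoulli set of rate at least $\pi$. By~\eqref{cher}, we may assume that $\sigma_{\min}^2(U_S)\ge\pi/2$ for each class $S$. An orthonormal basis $U'$ of $\bigoplus_S\RR(U_S)$ then has squared row norms at most $2\ell/\pi\le\lambda$.

Projection onto $\RR(U')$ preserves $U^HQ_B$ and does not increase $\|Q_B\|$. It also preserves the support constraint, since each $\Omega_j$ with $j\in B$ is a union of classes. We may therefore assume that the columns of $Q_B$, and hence those of $F$, lie in $\RR(U')$. Then $\|FV^H\|_\lambda\le\sqrt\lambda$. Lemma~\ref{interp} with $Z=FV^H$ gives $W$ with $\|W\|\le C/\sqrt{C_0}<1$. Since $U'^HW=0$, we have $U^HW=0$ and $W=\Sigma^{1/2}W$. This proves~\eqref{goal}.

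\subsubsection{The certificate under condition (II)}

Set
\[
\nu=M\ell\ge1,\qquad\delta=\frac\ell p+sp,\qquad\gamma=\theta^h,\qquad\tau=\frac{\nu\delta}{\gamma}\le\frac1{C_0L^6}.
\]
We will repeatedly use $\delta\le\tau$, $\nu\ell/p\le\tau\gamma$ and $\nu sp\le\tau\gamma$.

\paragraph{Step 1: a maximizer with small entries.}
For $j\in B$, let $\Pi_j\subseteq\Omega_j$ be the set of \emph{private} rows, which no other channel of $B$ observes. It is Bernoulli of rate at least $3p/4$, while $\Omega_j\setminus\Pi_j$ is Bernoulli of rate at most $sp^2$. By~\eqref{cher} and the scalar Chernoff bound, each of the events
\begin{equation}\label{events}
|\Omega_j|\le2Mp,\qquad\sigma_{\min}^2(U_{\Pi_j})\ge\frac p4,\qquad\|U_{\Omega_j\setminus\Pi_j}\|^2\le CLp\delta,\qquad\sigma_{\min}^2(U_{R_0})\ge\frac12
\end{equation}
has high probability. So does the event that each row lies in at most $CL$ of the sets $\Omega_j$, $j\in B$. Condition on sets $(\Omega_j)_{j\in B}$ that have these properties, satisfy $\|U_{\Omega_j}\|^2\le2p$, and have no cluster larger than $h$.

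Choose a maximizer $Q_B$ with as few columns $q_j$ as possible that are nonzero outside $\Pi_j$. Replace the private part of each $q_j$ by its projection onto $\RR(U_{\Pi_j})$. This preserves $U^HQ_B$ and can only lower the diagonal of $Q_B^HQ_B$, leaving its other entries unchanged. So we still have such a maximizer.

Write $q_j=x+y$, where $x$ is the private part, and suppose that $y\ne0$. By~\eqref{events}, there is $x'$ supported on $\Pi_j$ with
\[
U^Hx'=U^Hy,\qquad\|x'\|\le\eta\|y\|,\qquad\eta=C\sqrt{L\delta}\le\tfrac14.
\]
The vector $x+x'$ is orthogonal to all other columns of $Q_B$. If its norm were at most one, it could replace $q_j$, contrary to our choice. Hence $\|x\|>1-\eta\|y\|\ge1/2$. Combined with $\|x\|^2+\|y\|^2\le1$, this gives $\|y\|\le2\eta$.

Whether or not $y=0$, we can now write $q_j=\alpha_jg_j$ with $0\le\alpha_j\le1$. Here $g_j$ is supported on $\Omega_j$, its private part is a unit vector in $\RR(U_{\Pi_j})$, and its remaining part has norm at most $4\eta$. If $q_j=0$, take any unit vector in $\RR(U_{\Pi_j})$. The entries $g_{ij}$ of $g_j$ satisfy
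\begin{equation}\label{g}
\|g_j\|^2\le2,\qquad|g_{ij}|^2\le4\ell/p\ \text{ for }i\in\Pi_j,\qquad|g_{ij}|^2\le CL\delta\ \text{ for all }i.
\end{equation}
By~\eqref{gram}, $\|\Gamma\|\le\sqrt2$. Row $i$ of $F$ is $(u_i-\sum_j\alpha_jg_{ij}q_j^HU)\Gamma$. The sum has at most $CL$ nonzero terms, and $\|q_j^HU\|^2\le2p$. Therefore
\begin{equation}\label{F}
\|F\|_{2,\infty}^2\le CL^3p\delta.
\end{equation}

\paragraph{Step 2: anchor rows.}
We will cancel the inner products of sampling errors with $g_j$ by using one extra observed entry in $\Pi_j$. Let
\[
\Pi_j^+=\{i\in\Pi_j:|g_{ij}|^2\ge1/(4Mp)\}.
\]
These rows carry at least half the squared norm of the private part. By~\eqref{g}, $|\Pi_j^+|\ge p/(8\ell)$.

Inside $\Omega\cap(R\times G)$, take independent Bernoulli sets $\Omega^0$ of rate $p/2$ and $\Omega^1,\dots,\Omega^{t_0}$ of rate $\pi=p/(2t_0)$. Consider a cluster $\CC$ and a column $l\in G_0$. The probability that column $l$ of $\Omega^0$ meets $\Pi_j^+$ for every $j\in\CC$ is at least $\theta^{|\CC|}\ge\gamma$. Thin this event with an independent coin so that its probability is exactly $\gamma$. Let $G_\CC$ be the set of columns for which the thinned event occurs.

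For $l\in G_\CC$ and $j\in\CC$, choose the \emph{anchor} $m(j,l)$ uniformly among the rows $m\in\Pi_j^+$ with $(m,l)\in\Omega^0$. The set $G_\CC$ is a Bernoulli subset of $G_0$ of rate $\gamma$. By symmetry, for $m\in\Pi_j^+$ the set $G^m=\{l\in G_\CC:m(j,l)=m\}$ is Bernoulli of rate $\gamma/|\Pi_j^+|\le8\gamma\ell/p$. Apply~\eqref{cher} to $V_{G_0}$, using~\eqref{bulk} and $\ell\le p\le\tau\gamma$. With high probability,
\[
\sigma_{\min}^2(V_{G_\CC})\ge\gamma/4,\qquad\|V_{G^m}\|^2\le C\gamma\ell/p.
\]
Condition on anchors for which all these bounds hold. Put $V^\CC=V_{G_\CC}(V_{G_\CC}^HV_{G_\CC})^{-1}$. Then
\begin{equation}\label{frame}
(V^\CC)^HV=I,\qquad\|V^\CC\|^2\le\frac4\gamma,\qquad\|V^\CC\|_{2,\infty}^2\le\frac{16\ell}{\gamma^2},\qquad\|V^\CC_{G^m}\|^2\le\frac{C\ell}{p\gamma}.
\end{equation}

The sets $R_\CC=\bigcup_{j\in\CC}\Omega_j$ partition $R$. For $i\in R_\CC$ and $l\in G_\CC$, define
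\[
\xi_{il}=e_i-\sum_{j\in\CC}\frac{\bar g_{ij}}{\bar g_{m(j,l),j}}\,e_{m(j,l)}.
\]
Since anchors are private, $g_j^H\xi_{il}=0$ for every $j\in B$. The vector $\xi_{il}$ has at most $CL$ nonzero entries, and $\|\xi_{il}\|^2\le2+8Mp\sum_j|g_{ij}|^2$. Using~\eqref{g}, $Mp\delta\ge1$ and $|R|\le2sMp$, we obtain
\begin{equation}\label{xi}
\|\xi_{il}\|^2\le CL^2Mp\delta,\qquad\sum_i\|\xi_{il}\|^2\le CsMp.
\end{equation}
Here and below, sums run over the pairs $(i,l)$ for which $\xi_{il}$ is defined.

\paragraph{Step 3: the rows in $R$.}
Let $\chi^t_{il}$ be the indicators of $\Omega^t$. For an $M\times K$ matrix $A$ supported on the rows $R$, define
\begin{gather*}
\ZZ(A)=\sum_\CC A_{R_\CC}(V^\CC)^H,\qquad
\NN_t(A)=\sum_{i,l}(\chi_{il}^t/\pi-1)\,\ZZ(A)_{il}\,\xi_{il}e_l^\top,\\
\TT_tA=-\NN_t(A)V,\qquad\SSS_tA=\NN_t(A)+\ZZ(\TT_tA).
\end{gather*}
We have $\ZZ(A)V=A$ and $\|\ZZ(A)\|_F^2\le4\|A\|_F^2/\gamma$. The matrix $\ZZ(A)+\NN_t(A)$ is supported on $\Omega^t\cup\Omega^0$. Also $g_j^H\NN_t(A)=0$, and $g_j^H\ZZ(A')=g_j^HA'(V^\CC)^H$ for $j\in\CC$ and any $A'$. It follows that $Q_B^H\SSS_tA=0$.

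We now check the hypothesis of Lemma~\ref{golf} for the norm $\|\cdot\|_{2,\infty}$. Let $\|A\|_{2,\infty}=1$, $Z=\ZZ(A)$ and $H_{il}=Z_{il}\xi_{il}e_l^\top$. By~\eqref{frame} and~\eqref{xi},
\[
\|H_{il}\|^2\le\frac{CL^2p\tau}{\gamma},\qquad
\Big\|\sum_{i,l}H_{il}^HH_{il}\Big\|=\max_l\sum_i|Z_{il}|^2\|\xi_{il}\|^2\le\frac{C\nu sp}{\gamma^2}\le\frac C\gamma.
\]
For each row $m$,
\begin{equation}\label{rowvar}
\sum_{i,l}|Z_{il}|^2|\xi_{il}(m)|^2\le2\sum_l|Z_{ml}|^2+8Mp\sum_i|g_{ij}|^2\sum_{l\in G^m}|Z_{il}|^2\le\frac{C\nu}{\gamma}.
\end{equation}
The second term is present only when $m\in\Pi_j^+$ for some $j$, and that $j$ is unique. A vector $\xi$ with $k$ nonzero entries satisfies $\xi\xi^H\preceq k\operatorname{diag}(|\xi(m)|^2)$. Hence $\|\sum H_{il}H_{il}^H\|\le CL\nu/\gamma$.

Apply~\eqref{bern} to the matrices $H_{il}$, and then to the row vectors $e_m^\top H_{il}V$ for each $m$. In the second application, use~\eqref{rowvar} and the fact that $\|v_l\|^2\le\ell$ for $l\in G_0$. Since $L^6\tau\le1$, with probability at least $1-n^{-20}$ we get
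\[
\|\NN_t(A)\|^2\le\frac{CL^3\nu}{p\gamma},\qquad
\|\TT_tA\|_{2,\infty}^2\le\frac{CL^2\nu\ell}{p\gamma}\le CL^2\tau\le\frac14.
\]
On the same event,
\[
\|\ZZ(\TT_tA)\|^2\le\frac{4|R|}{\gamma}\cdot\frac{CL^2\nu\ell}{p\gamma}\le\frac{CL^2\nu}{p\gamma}\cdot\frac{\nu sp}{\gamma}\le\frac{CL^2\nu}{p\gamma}.
\]
So Lemma~\ref{golf} applies with $\beta^2=CL^3\nu/(p\gamma)$. Start from $A_0=F_R$, and set
\[
Y=\sum_{t\ge1}\big(\ZZ(A_{t-1})+\NN_t(A_{t-1})\big)=\ZZ(F_R)+W_1,\qquad W_1=\sum_{t\ge1}\SSS_tA_{t-1}.
\]
The matrix $Y$ is supported on $\Omega\cap(R\times G)$, and $YV=\sum_t(A_{t-1}-A_t)=F_R$. By~\eqref{F}, $\|W_1\|^2\le CL^6\tau\le C/C_0$. Since $Q_B^HW_1=0$, we also have $W_1=\Sigma^{1/2}W_1$.

Put $W_2=Y-F_RV^H$, so that $W_2V=0$. The matrix $\Sigma$ is block diagonal with respect to $R_0$ and the sets $R_\CC$. Therefore
\begin{equation}\label{W2}
W_2=\Sigma^{1/2}\Big[W_1+\Sigma^{1/2}\big(\ZZ(U_R\Gamma)-U_R\Gamma V^H\big)\Big].
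\end{equation}
The second term in brackets has squared norm at most $C|R|\ell/\gamma\le C\tau$. The whole bracket thus has norm at most $C/\sqrt{C_0}$. In particular, $\|Y\|\le2$.

\paragraph{Step 4: the rows in $R_0$.}
Let $D=U^HW_2$. Then $DV=0$ and $\|D\|\le C/\sqrt{C_0}$. For $l\in G$, the set $\Omega_l\cap R$ is, before any conditioning, Bernoulli of rate at most $sp^2$. By~\eqref{cher}, we may discard the outcomes in which $\|U_{\Omega_l\cap R}\|^2>CLp\delta$ for some $l$. Column $l$ of $Y$ is supported on $\Omega_l\cap R$, so
\[
\|De_l\|\le2\|U_{\Omega_l\cap R}\|+\|v_l\|\le C\sqrt\lambda.
\]
Define
\[
W_3=-U_{R_0}(U_{R_0}^HU_{R_0})^{-1}D,\qquad Z'=F_{R_0}V^H+W_3.
\]
Since $F_{R_0}=U_{R_0}\Gamma$, we have $Z'=U_{R_0}\Theta$, where $\|\Theta\|\le C$ and the columns of $\Theta$ have norm at most $C\sqrt\lambda$. Thus $\|Z'\|_\lambda\le C\sqrt\lambda$.

The construction so far has not used the samples in $R_0\times G$. Apply Lemma~\ref{interp} on that block to $Z'$, with $U'$ an orthonormal basis of $\RR(U_{R_0})$. Its squared row norms are at most $2\ell\le\lambda$. We obtain a matrix $W_4$ supported on the rows $R_0$ such that $Z'+W_4$ is supported on $\Omega$ and
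\[
U^HW_4=0,\qquad W_4V=0,\qquad\|W_4\|\le C/\sqrt{C_0}.
\]

Finally, let $W=W_2+W_3+W_4$. Then $FV^H+W=Y+Z'+W_4$ is supported on $\Omega$. We have $WV=0$ and $U^HW=D-D=0$. The matrix $\Sigma^{1/2}$ fixes $W_3$ and $W_4$, so~\eqref{W2} gives $W=\Sigma^{1/2}W'$ with $\|W'\|\le C/\sqrt{C_0}$. For large $C_0$, this proves~\eqref{goal}.

Besides the cluster event, we used Lemma~\ref{false}, at most two applications of Lemma~\ref{golf}, and $O(n)$ events of high probability. Their failure probabilities sum to less than $n^{-10}$. This completes the proof of Theorem~\ref{thm}.

\subsection{Proof for Corollary~\ref{cor}}

(i) Take $\ell=\nu/M$. Conditions~\eqref{bulk} and~\eqref{base} hold for large $M$, and $\theta\ge\min\{1,Mp^2\}/(32\nu)$. There are four ranges of $p$.
\begin{itemize}
\item If $M^{-1/(2s+2)}\le p\le p_0$, then $p\min\{p,1-p\}^s\ge(1-p_0)^sM^{-1/2}$, so (I) holds.
\item If $M^{-1/2}\le p\le M^{-1/(2s+2)}$, then $\theta^s$ is bounded below and the right side of (II) tends to zero. Take $h=s$.
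\item If $M^{-1/2-1/(8s)}\le p\le M^{-1/2}$, then $\theta^s\ge(32\nu)^{-s}M^{-1/4}$ and the right side of (II) is $O(M^{-3/8}L^6)$. Again take $h=s$.
\item If $p\le M^{-1/2-1/(8s)}$, take $h=1$. Then $\varepsilon_1\le s^2M^{-1/(4s)}$, and $sp\le\ell/p$ for large $M$. Condition (II) follows from $p^3\ge64C_0\nu^3L^6/M^2$, which is implied by the assumed lower bound on $p$.
\end{itemize}

(ii) The moment assumption gives $\sum_{\omega_j>t/N}\omega_j\le\kappa t^{-\epsilon}$ for all $t>0$. Fix $t_*\ge\nu$ with $\kappa t_*^{-\epsilon}\le1/2$, and put
\[
S=\{j:\omega_j\le t_*/N\},\qquad B=\{j:\omega_j>p/(2C_0L^2)\}.
\]
For large $M$ we have $S\subseteq G$. Let $V^\star$ be an orthonormal basis of $\RR((\Xs)^H)$, and let $H=(V_G^\star)^HV_G^\star$. Then $\frac12I\preceq(V_S^\star)^HV_S^\star\preceq H\preceq I$. So $\Xs_G$ has rank $K$, and we may take for $V$ the rows of $V^\star H^{-1/2}$ in $G$. This gives $\|v_l\|^2\le2\omega_l$ and $V_S^HV_S\succeq\frac12I$. Hence~\eqref{bulk} and~\eqref{base} hold with $\ell=2t_*/N$.

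If $s=0$, condition (I) holds. Otherwise,
\[
sp\le2C_0L^2\sum_{j\in B}\omega_j\le\kappa(2C_0L^2)^{1+\epsilon}(Np)^{-\epsilon}=o(L^{-6}),
\]
so the right side of (II) tends to zero. For large $C'$ we have $\theta^s\ge1-Ne^{-p^2/(16\ell)}\ge1/2$. Thus (II) holds with $h=s$.

\subsection{Proof for Theorem~\ref{lower}}

(a) If $Mp\le\frac12\log M$, then with probability $1-o(1)$ some row has no samples. Every feasible $Q$ vanishes on that row, so $w\notin\EE(Q)$. We may therefore assume that $Mp\to\infty$.

With probability $1-o(1)$, the numbers of even and odd rows in $\Omega_1$ both lie in $[Mp/4,3Mp/4]$. Let $g$ be the normalized indicator vector of $\Omega_1$, and let $i=\min\Omega_1$. Then $|g_i|\,|g^Hw|\le1/2$. The probability that some other column is observed both at $i$ and at a second row of $\Omega_1$ is at most $M^2p^3=o(1)$. Assume that there is no such column.

Let $Q=[q,Q_G]$ be any dual solution, and put $\zeta=2M^{-2}$. Compare $Q$ with the feasible point $[g,0]$. Since $\|\Xs_G\|_*\le2M$, we get $\re g^Hq\ge1-\zeta^2/2$. It follows that
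\[
\|q-g\|\le\zeta,\qquad\|q^HQ_G\|^2\le\|q\|^2-\|q\|^4\le\zeta^2.
\]
For each $l\in G$, either $Q_{il}=0$ or $(q^HQ_G)_l=\bar Q_{i1}Q_{il}$. As $|Q_{i1}|\ge1/(2\sqrt M)$, row $i$ of $Q_G$ has norm at most $2\zeta\sqrt M$. Therefore
\[
|(QQ^Hw)_i|\le|g_i|\,|g^Hw|+2\zeta\sqrt M+2\zeta M\le\frac12+\frac8M<|w_i|.
\]
So $w\notin\EE(Q)$, which means that $\|\QQ(-1)\|<1$.

(b) Here $\omega_1=M^{10}/(M^{10}+M/2-1)>1-2/M$. The number $\|U_{\Omega_1}\|^2$ is the larger of the observed fractions of even and odd rows in the first column. By~\eqref{nec}, $\Xs$ can be optimal only if one of these fractions equals one. This has probability at most $2p^{M/2}$.

\subsection{Proof for Theorem~\ref{one}}

Write $\Xs=ab^H$, where $a=a(z_1)$ has no zero entries. The matrices constructed below are zero outside the columns in $S$, and $j$ ranges over $S$. Consider the convex problem
\[
\min\ \sum_i|a_i|^2\alpha_i+\sum_j|b_j|^2/\beta_j\qquad\text{s.t. }\alpha_i\ge\beta_j>0\text{ for }(i,j)\in\Omega.
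\]
Every variable occurs in a constraint, so the sublevel sets are compact and a minimizer exists. The constraints are linear. Hence there are multipliers $w_{ij}\ge0$, supported on the pairs in $\Omega$ with $\alpha_i=\beta_j$, such that
\[
\sum_jw_{ij}=|a_i|^2,\qquad\sum_iw_{ij}=|b_j|^2/\beta_j^2.
\]
Choose multipliers with maximal support, and define
\[
Q_{ij}=\frac{w_{ij}\beta_j}{\bar a_ib_j},\qquad\Xh_{ij}=a_i\bar b_j\,\frac{\min\{\alpha_i,\beta_j\}}{\beta_j}.
\]
Then $\Xh=\Xs$ on $\Omega$. As in the Schur test, the Cauchy--Schwarz inequality gives
\begin{equation}\label{schur}
\|Q^Hy\|^2=\sum_j\frac{|\sum_iw_{ij}y_i/a_i|^2}{\sum_iw_{ij}}\le\sum_{i,j}w_{ij}|y_i/a_i|^2=\|y\|^2.
\end{equation}
So $Q$ is feasible. Its objective value is
\[
v=\sum_{i,j}w_{ij}\beta_j=\sum_i|a_i|^2\alpha_i=\sum_j|b_j|^2/\beta_j.
\]
The entry $\Xh_{ij}$ is the $L^2(0,\infty)$ inner product of $a_i1_{[0,\alpha_i]}$ and $b_j\beta_j^{-1}1_{[0,\beta_j]}$. The squared norms in each of these two families sum to $v$, so $\|\Xh\|_*\le v$. Thus $\Xh$ and $Q$ are optimal. A column $j$ with the smallest $\beta_j$ satisfies $\Xh e_j=\bar b_ja$. By~\eqref{slack}, every dual solution has a peak at $z_1$.

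To exclude other peaks, form a directed graph on the rows and the columns in $S$. Draw $j\to i$ when $(i,j)\in\Omega$, and $i\to j$ when $w_{ij}>0$. Every vertex has an outgoing arc. A strongly connected component with no arcs leaving it therefore contains some column $j$ and all of $\Omega_j$. The values $\alpha,\beta$ do not decrease along arcs, so they are constant on this component.

Suppose that $w_{ij}=0$ for some $i\in\Omega_j$, and take a simple directed cycle through $j\to i$. Add a small positive number to $w$ on its column-to-row arcs, and subtract that number on its row-to-column arcs. This gives multipliers with larger support, a contradiction. Hence $w_{ij}>0$ for all $i\in\Omega_j$.

If $a(z)\in\EE(Q)$, equality in~\eqref{schur} now forces $(z/z_1)^i$ to be constant on $\Omega_j$. By (b), $z=z_1$. The same conclusion holds for every strict dual solution.

Finally, (a) fails with probability at most $M(1-p)^{|S|}$. If (b) fails, some $\Omega_j$ lies in one residue class modulo an integer between $2$ and $M$. This has probability at most $NM^2(1-p)^{\lfloor M/2\rfloor}$. Both bounds are below $n^{-10}/2$ at the stated rate.

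\section{Conclusion}\label{conc}

MD-MUSIC can identify the poles exactly from polynomially fewer samples than NNM needs to recover the data. With boundedly many dominant channels, its worst-case threshold is $M^{4/3}$ up to logarithms. With one pole, neither the damping nor the sizes of the channel gains matter.

For $K\ge2$, our bounds still depend on damping and frequency separation through the leverage of the time instants. We do not know whether that dependence is necessary, or whether the exponent $3/2$ under the moment assumption is optimal. Noisy observations are not treated here.

\end{document}
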